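# Combinatorial Multi-Armed Bandit with an Unreliable Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the combinatorial multi-armed bandit (CMAB) framework of Chen, Wang, Yuan and Wang, the learner does not know the reward function. It relies on an offline oracle that returns an $\alpha$-approximate super arm with probability $\beta$. Regret is measured against an $\alpha\beta$ fraction of the optimum, so the failures of the oracle are written off. We ask what it costs to recover them. We show that a learner who observes its own rewards can compete with the full $\alpha$ fraction, and we determine the minimax regret for long horizons up to logarithmic factors. With $m$ base arms, $n$ rounds, deterministic triggering and $1$-Lipschitz rewards in $[0,1]$, it is
$$\sqrt{mn}\,\beta^{-1/4}+\sqrt{n/\beta}.$$
We also prove matching bounds for probabilistically triggered arms, under both the original bounded smoothness condition and its triggering probability modulated version. Above an explicit threshold on $\beta$, the regret rate of CUCB is attainable against the stronger benchmark. When $\beta$ is unknown, we determine the optimal tradeoff between performance with reliable and with unreliable oracles.

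**Keywords:** combinatorial multi-armed bandit, approximation oracle, probability amplification, minimax regret.

## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses among actions with unknown rewards and must balance exploration against exploitation. In the combinatorial version, each action is a *super arm*, which triggers some of $m$ *base arms* and reveals their outcomes. Chen, Wang and Yuan (2013) and Chen, Wang, Yuan and Wang (2016) divided this task between two parties. An offline oracle holds all knowledge of the problem. Given a vector of means, it returns a super arm that is $\alpha$-approximate with probability at least $\beta$. The learning algorithm, CUCB, passes upper confidence bounds to the oracle and plays the answer.

CUCB therefore plays every failure of the oracle, and its benchmark is lowered from $\alpha\cdot\mathrm{opt}$ to $\alpha\beta\cdot\mathrm{opt}$ per round. The factor $\alpha$ reflects computational hardness, but the factor $\beta$ has no such justification. Offline, one would remove it by calling the oracle many times and keeping the best answer. The learner cannot do this, because it does not know the reward function. Its only way to compare two answers is to play them.

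Consider an advertiser who obtains campaigns from a platform's randomized optimizer. The advertiser sees clicks on the selected pages, and sees its revenue. The model that relates a campaign to revenue belongs to the platform. If only one proposal in a hundred is good, the advertiser has to test proposals on live traffic. Moreover, its estimates of the click probabilities keep changing, and each change brings new proposals to test. This raises our question.

*What is the cost, in regret, of amplifying the success probability of the oracle online?*

We first describe the answer for $1$-Lipschitz rewards and deterministic triggering. The natural approach draws about $1/\beta$ proposals whenever the sample count of some base arm doubles, and runs a bandit algorithm on them. This gives regret of order $\sqrt{mn/\beta}$. One might instead hope that the two difficulties simply add, giving $\sqrt{(m+1/\beta)n}$. The minimax regret lies between the two:
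$$\tilde\Theta\Big(\sqrt{mn}\,\beta^{-1/4}+\sqrt{n/\beta}\Big).$$

The fourth root arises as follows. Estimating a base arm to accuracy $\varepsilon$ takes $\varepsilon^{-2}$ plays of super arms that trigger it. These must be chosen among $1/\beta$ unverified proposals, which costs $\sqrt{\varepsilon^{-2}/\beta}$. The total is $m/(\varepsilon\sqrt\beta)+n\varepsilon$, and it is smallest at $\varepsilon=\sqrt{m/n}\,\beta^{-1/4}$. The learner should thus settle for coarser estimates than CUCB does, and should collect its samples with proposals that it has checked only roughly.

Our contributions are:

- **(a)** an algorithm that competes with $\alpha\cdot\mathrm{opt}$, with probabilistic triggering and any concave bounded smoothness function, or under the condition of Wang and Chen (2017);
- **(b)** a matching lower bound for Lipschitz rewards under either condition, valid even with unlimited oracle calls;
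- **(c)** the optimal tradeoff for a learner that does not know $\beta$.

**Related work.** Gai et al. (2012) used approximation oracles for linear rewards, and Chen et al. (2013, 2016) added the success probability. Kveton et al. (2015) found tight rates for linear rewards. Wang and Chen (2017), Merlis and Mannor (2019) and Liu et al. (2022) sharpened the general bounds while keeping the $\alpha\beta$ benchmark. Recent reductions for monotone stochastic optimization (Agarwal et al., 2024; Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026) also take the guarantee of the offline algorithm as their benchmark. Kim et al. (2025) reduce the number of calls to an oracle that does not fail. To our knowledge, no earlier CMAB guarantee removes $\beta$ from the benchmark without evaluating rewards offline.

The closest work concerns bandits with a fixed reservoir of arms, a fraction $\beta$ of which are good (Chaudhuri and Kalyanakrishnan, 2018; Zhu and Nowak, 2020; de Heide et al., 2021). This is the special case of our problem in which the oracle ignores its input. The term $\sqrt{n/\beta}$, and the cost of adapting to $\beta$ in that term, are known from this literature. In our problem the reservoir depends on estimates that can be improved only by playing its members, and this coupling produces the fourth root. Grossman and Moshkovitz (2016) used bandit methods to amplify offline algorithms.

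We borrow several tools. These are staged elimination (Auer, 2002; Even-Dar et al., 2006), a logarithmic potential for counting restarts (Abbasi-Yadkori et al., 2011), and blocks of identical arms in lower bounds (Kveton et al., 2015). Our reduction from unknown to known $\beta$ follows Hadiji (2019) and Zhu and Nowak (2020).

**Paper organization.** Section 2 defines the model. Section 3 gives the algorithm, the three theorems and their proofs. Section 4 treats applications, and Section 5 concludes.

## 2 CMAB Framework with an Unreliable Oracle

There are $m$ base arms with an unknown mean vector $\mu\in[0,1]^m$, and a finite set $\mathcal S$ of super arms. Each $S\in\mathcal S$ has an expected reward $r_\theta(S)\in[0,1]$ for every $\theta\in[0,1]^m$. Let $\mathrm{opt}_\theta=\max_S r_\theta(S)$.

Playing $S$ produces a set $A\subseteq[m]$ of triggered arms, outcomes $X_i\in[0,1]$ for $i\in A$, and a reward $R\in[0,1]$. These are drawn independently of the past, from a joint law that depends on $S$ and satisfies
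$$\mathbb E[X_i\mid i\in A]=\mu_i,\qquad \mathbb E[R]=r_\mu(S).$$
Two super arms may trigger the same base arms and still differ in reward, as in the linear model of Chen et al. (2016). We also allow the reward to carry noise beyond the observed outcomes. The upper bounds hold with or without such noise, and the lower bound uses it.

Let $p_i^S=\Pr\{i\in A\}$, $p^S(I)=\sum_{i\in I}p_i^S$ and $\tilde S=\{i:p_i^S>0\}$. Let $K\le m$ be an integer bound on all $|\tilde S|$.

**Definition 1 (Assumptions on the expected reward).** We assume *monotonicity*: $r_\theta(S)\le r_{\theta'}(S)$ whenever $\theta\le\theta'$ coordinatewise. We also assume one of the following.

- **Bounded smoothness (BS).** There is a concave nondecreasing $f$ on $[0,\infty)$ with $f(0)=0$ such that $|r_\theta(S)-r_{\theta'}(S)|\le f(\max_{i\in\tilde S}|\theta_i-\theta'_i|)$. Every nonzero $p_i^S$ is at least $p^*$.
- **Triggering probability modulated smoothness (TPM)** (Wang and Chen, 2017). For all $\theta$, $|r_\theta(S)-r_\mu(S)|\le B\sum_i p_i^S|\theta_i-\mu_i|$.

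We treat the two cases together, using the following notation.

| | $f(x)$ | $p$ | $q$ | $\bar m=m/q$ |
|---|---|---|---|---|
| BS | as given | $p^*$ | $1$ | $m$ |
| TPM | $BKx$ | $1$ | $K$ | $m/K$ |

By concavity, $f(\lambda x)\le\lambda f(x)$ for $\lambda\ge1$.

**Definition 2 (Oracle).** On input $\theta$, an *$(\alpha,\beta)$-oracle* uses fresh randomness to return a super arm $S$ with $\Pr\{r_\theta(S)\ge\alpha\,\mathrm{opt}_\theta\}\ge\beta$.

The learner knows $n,m,K,f,p,q$. It does not know $\mu$, the reward function or the triggering probabilities. After each play it observes $A$, the outcomes and $R$.

**Definition 3 ($\alpha$-regret).** Let $\Delta(S)=(\alpha\,\mathrm{opt}_\mu-r_\mu(S))_+$. If the learner plays $S_1,\dots,S_n$, its *$\alpha$-regret* is
$$Reg_\alpha(n)=\mathbb E\sum_{t=1}^n\Delta(S_t).$$

This is at least the $(\alpha,\beta)$-approximation regret of Chen et al. (2016) plus the linear term $(1-\beta)n\alpha\,\mathrm{opt}_\mu$.

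Throughout, $L=\ln(6mn^2)$, and $\tilde O$ hides an absolute constant and a fixed power of $L$. The letter $c$ denotes positive absolute constants.

## 3 Screen-and-Refine Algorithm for CMAB

The algorithm works in epochs. Each epoch fixes the input to the oracle, draws a list of candidates, and screens them in stages of doubling length. If a surviving candidate would teach us enough about the base arms, we play it for a while and start a new epoch. A restart discards the screening done so far, so we allow it only up to a stage determined by a *patience* parameter $\tau$.

The inputs are the horizon $n$, a guess $\hat\beta\in(0,1]$, the patience $\tau$, and optionally one super arm called the *incumbent*. The incumbent is needed only when $\beta$ is unknown. Set
$$M=\lceil L/\hat\beta\rceil+1,\qquad N_j=2^jM\lceil 8KL\rceil,$$
$$J=\lfloor\log_2(\tau/N_0)\rfloor,\qquad J'=J-\lfloor2\log_2q\rfloor,\qquad g_j=2^{(j-J')_+/2}.$$
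We require $\tau\ge q^2N_0$, so that $J'\ge0$. The elimination rule uses
$$\rho_j=\sqrt{\frac{LM}{2N_j}},\qquad y_j=\sqrt{\frac{2L}{pN_j}},\qquad W_j=(4j+1)f(y_j)+\frac{4qf(1)}{p\,2^j}\quad(j\le J),$$
with $W_j=W_J$ for $j>J$.

**Definition 4 (Levels and scores).** Let $T_i$ be the number of outcomes of arm $i$ observed before the current epoch. The *level* $\ell_i$ of arm $i$ is the largest $\ell\geq 0$ with $N_\ell\le T_i$, or $0$ if there is none. The *score* of a triggered set $A$ at stage $j$ is
$$Z_j(A)=\begin{cases}\sum_{i\in A:\ \ell_i\le j}2^{j-\ell_i},& j\le J',\\[2pt] |\{i\in A:\ell_i=j\}|/g_j,& J'<j\le J,\\[2pt] 0,& j>J.\end{cases}$$
Let $z_j(S)$ be the expectation of $Z_j(A)$ when $S$ is played.

Roughly, $z_j(S)$ is the relative growth of the sample counts after $N_j$ plays of $S$, divided by the price $g_j$ of a restart at stage $j$. Under BS we have $J'=J$, and the middle case does not occur.

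> **Algorithm 1 (Screen-and-Refine).** Maintain the count $T_i$ and the empirical mean $\hat\mu_i$ of each base arm. Repeat the following epoch, stopping as soon as $n$ rounds have been played.
>
> 1. Fix for the whole epoch the levels and the vector $\bar\mu$, where $\bar\mu_i=\min\{1,\hat\mu_i+\sqrt{L/(2T_i)}\}$, and $\bar\mu_i=1$ if $T_i=0$.
> 2. Call the oracle $M-1$ times on $\bar\mu$. The candidates are the answers, counted with multiplicity, and the incumbent if there is one.
> 3. For stages $j=0,1,2,\dots$:
>    - **Screen.** Play each remaining candidate $S$ for $N_j/M$ rounds. Let $\hat r(S)$ and $\hat z(S)$ be its average reward and average score in these rounds.
>    - **Refine.** If some remaining candidate has $\hat z(S)\ge2$, play one such candidate for $N_j$ more rounds and end the epoch.
>    - **Eliminate.** Otherwise remove every candidate with $\hat r(S)<\max_{S'}\hat r(S')-2\rho_j-W_j$, where $S'$ ranges over the candidates just screened.

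Our first theorem holds for every concave $f$. Let $D=K(1+qf(1)/p)$.

**Theorem 1.** *Suppose $q^2N_0\le\tau\le n/\bar m$. With an $(\alpha,\beta)$-oracle and $\hat\beta\le\beta$, Algorithm 1 satisfies*
$$Reg_\alpha(n)=\tilde O\left(nf\Big(\frac1{\sqrt{p\tau}}\Big)+\bar m\sqrt{\frac{\tau}{\hat\beta}}+\sqrt{\frac n{\hat\beta}}+\Big(m+\frac n\tau\Big)\frac D{\hat\beta}\right).\tag{1}$$
*If an incumbent $S^{\rm inc}$ is given, the same bound holds for $\mathbb E\sum_t(r_\mu(S^{\rm inc})-r_\mu(S_t))_+$, whatever the oracle returns. With probability at least $1-1/n$, the algorithm makes $\tilde O(m/\hat\beta)$ oracle calls.*

The other two theorems concern $f(x)=\gamma x$, which includes TPM with $\gamma=BK$. Put $\Gamma=\gamma/\sqrt p$, assume $\Gamma\ge1$, and define
$$C(\beta)=\bar m\Gamma^2+\frac{\bar m\Gamma}{\sqrt\beta}+\frac1\beta=\begin{cases}\dfrac{m\gamma^2}{p^*}+\dfrac{m\gamma}{\sqrt{p^*\beta}}+\dfrac1\beta&\text{under BS},\\[10pt] mKB^2+\dfrac{mB}{\sqrt\beta}+\dfrac1\beta&\text{under TPM}.\end{cases}$$
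We use two polynomial thresholds on the horizon, which we have not optimized. For a large absolute constant $c_0$, they are
$$H(\beta)=\frac{c_0\Gamma^2m^6}{p^2\beta^3},\qquad H^+(\beta)=8C(\beta)\,H\Big(\frac1{2C(\beta)}\Big).$$

**Theorem 2.** *(a) Let $n\ge H(\beta)$. With an $(\alpha,\beta)$-oracle, $\hat\beta=\beta$ and $\tau=(n/\bar m)\min\{1,\Gamma\sqrt\beta\}$, Algorithm 1 satisfies*
$$Reg_\alpha(n)=\tilde O\big(\sqrt{nC(\beta)}\big).$$

*(b) For each $\beta_0\in(0,1]$ there is an algorithm that knows neither $\alpha$ nor $\beta$ and has the following guarantee. For every $(\alpha,\beta)$-oracle with $n\ge H^+(\min\{\beta,\beta_0\})$,*
$$Reg_\alpha(n)=\tilde O\left(\sqrt{nC(\beta_0)}\,\max\Big\{1,\frac{C(\beta)}{C(\beta_0)}\Big\}\right).$$

Neither part can be improved, already for $\alpha=1$.

**Theorem 3.** *Fix the parameters of BS with $f(x)=\gamma x$, or of TPM, such that $\Gamma\ge1$ and $K\ge4\log_2\Gamma$. Let $\beta\le1/4$ and $n\ge H(\beta)$. Take any learning algorithm, with no limit on computation or oracle calls. Let $U(\beta)$ be the supremum of its regret $Reg_1(n)$ over all instances with these parameters and all $(1,\beta)$-oracles. Then*
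$$U(\beta)^2\ \ge\ U(1/2)\,U(\beta)\ \ge\ \frac{c\,nC(\beta)}{(1+\log_2\Gamma)^3}.$$
*If $\beta\le1/(4\Gamma^2)$, the logarithmic factor and the condition on $K$ can be dropped.*

The bound on $U(\beta)^2$ matches Theorem 2(a). The bound on the product matches Theorem 2(b) for all $\beta\le\beta_0\le1/2$.

### 3.1 Proof of the Theorems

#### 3.1.1 Proof of Theorem 1

We use two standard tail bounds. In both, $\bar Y$ is the average of $Y_1,\dots,Y_s$.

**Fact 1** (Hoeffding, 1963). If $Y_k\in[0,1]$ and $\mathbb E[Y_k\mid Y_1,\dots,Y_{k-1}]=\nu$ for all $k$, then $\Pr\{|\bar Y-\nu|>x\}\le2e^{-2sx^2}$.

**Fact 2** (Chernoff bounds; see Dubhashi and Panconesi, 2009). If the $Y_k\in[0,b]$ are i.i.d. with mean $z$, then $\Pr\{\bar Y\le z/2\}\le e^{-sz/(8b)}$. If $z\le1$, then $\Pr\{\bar Y\ge2\}\le e^{-s/(3b)}$.

A *batch* is the set of consecutive plays of one candidate in one Screen step or one Refine step.

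**Definition 5 (Nice run).** A run is *nice* if the following hold.

- **(N1)** For every arm $i$ and every $s$, the average of the first $s$ observed outcomes of $i$ is within $\sqrt{L/(2s)}$ of $\mu_i$.
- **(N2)** In every completed screening batch of a candidate $S$ at stage $j$, $|\hat r(S)-r_\mu(S)|\le\rho_j$.
- **(N3)** In every completed batch of a candidate $S$ at stage $j$, the average score exceeds $z_j(S)/2$ if $z_j(S)\ge1$, and is below $2$ if $z_j(S)<1$.

A candidate is *successful* if $r_{\bar\mu}(S)\ge\alpha\,\mathrm{opt}_{\bar\mu}$.

**Lemma 1.** *With probability at least $1-1/n$, the run is nice and, if $\hat\beta\le\beta$, every epoch begins with a successful candidate.*

*Proof.* Each observed outcome of arm $i$ has conditional mean $\mu_i$ given the earlier ones. Extend the sequence by independent Bernoulli$(\mu_i)$ variables after the last observation. By Fact 1, (N1) fails with probability at most $2mne^{-L}$.

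At most $n$ batches begin. Given the past, the rounds of a batch are i.i.d.; if the horizon cuts the last batch short, imagine it completed. By Fact 1, (N2) fails with probability at most $2ne^{-L}$. Scores at stage $j$ lie in $[0,2^jK]$, and a batch has at least $2^j\cdot8KL$ rounds. By Fact 2, (N3) fails with probability at most $ne^{-L}$.

If $\hat\beta\le\beta$, each of the at most $n$ epochs lacks a successful candidate with probability at most $(1-\beta)^{M-1}\le e^{-L}$. The failure probabilities sum to at most $6mne^{-L}=1/n$. ∎

In a nice run $\bar\mu\ge\mu$. Also, by (N3), $\hat z(S)\ge2$ implies $z_j(S)\ge1$, and $\hat z(S)<2$ implies $z_j(S)<4$. We first show that the optimistic reward of a candidate with low scores is close to its true reward.

**Lemma 2 (Low scores imply small overestimate).** *In a nice run, if $z_u(S)<4$ for all $u\le j$, then $r_{\bar\mu}(S)-r_\mu(S)\le W_j$.*

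*Proof.* It suffices to treat $j\le J$. For $\ell\le j$ let $I_\ell$ be the set of arms of level $\ell$, and let $I_{j+1}$ contain all other arms. Put $k_\ell=p^S(I_\ell)$, $x_0=1$, and $x_\ell=\sqrt{2L/N_\ell}$ for $\ell\ge1$. By (N1), $0\le\bar\mu_i-\mu_i\le x_\ell$ on $I_\ell$. Under either smoothness condition,
$$r_{\bar\mu}(S)-r_\mu(S)\le\sum_{\ell=0}^{j+1}f(x_\ell)\min\Big\{1,\frac{k_\ell}{pq}\Big\}.\tag{2}$$
Under BS this holds because every part that meets $\tilde S$ has $k_\ell\ge p$, and so contributes $f(x_\ell)$. Under TPM it holds because $k_\ell\le K$, so that term $\ell$ equals $Bx_\ell k_\ell$.

Let $a=\min\{j,J'\}$, so that $2^{j-a}\le q^2$. The bound on the score at stage $a$, and the bounds at stages $a+1,\dots,j$, give
$$k_\ell\le4\cdot2^{\ell-a}\quad(\ell\le a),\qquad k_\ell\le4\cdot2^{(\ell-a)/2}\quad(a<\ell\le j).\tag{3}$$
Hence term $0$ of (2) is at most $4f(1)2^{-a}/(pq)\le4qf(1)/(p2^j)$. Term $j+1$ is at most $f(y_j)$.

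It remains to bound each term $1\le\ell\le j$ by $4f(y_j)$. Put $\lambda=p2^{j-\ell}$, so that $x_\ell=y_j\sqrt\lambda$. If $\lambda\le1$, the term is at most $f(y_j)$. If $\lambda>1$, then $f(x_\ell)\le\sqrt\lambda f(y_j)$, and it is enough to show that $k_\ell/(pq)\le4/\sqrt\lambda$.

- Under BS, $q=1$ and $a=j$, so (3) gives $k_\ell/p\le4/\lambda$.
- Under TPM, $p=1$, and both cases of (3) give $k_\ell\le4\cdot2^{(\ell-a)/2}=4\cdot2^{(j-a)/2}/\sqrt\lambda\le4q/\sqrt\lambda$. ∎

The successful candidate may be eliminated. The next lemma shows that this happens only when another candidate truly meets the benchmark. Let $\eta_j=4\rho_j+2W_j$.

**Lemma 3 (Quality of survivors).** *In a nice run, let $S$ survive the Eliminate step of stage $j$. If the epoch began with a successful candidate, then $r_\mu(S)\ge\alpha\,\mathrm{opt}_\mu-\eta_j$. If there is an incumbent, then $r_\mu(S)\ge r_\mu(S^{\rm inc})-\eta_j$.*

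*Proof.* Let $S^b$ maximize $r_\mu$ over the initial candidates of the epoch. By (N2), $S^b$ is never removed, and
$$r_\mu(S)\ge\hat r(S)-\rho_j\ge\hat r(S^b)-3\rho_j-W_j\ge r_\mu(S^b)-4\rho_j-W_j.$$
This proves the second claim. For the first, it suffices to show that $r_\mu(S^b)\ge\alpha\,\mathrm{opt}_\mu-W_j$.

Let $S^\circ$ be successful, and let $u$ be the last stage among $0,\dots,j$ at which it is screened. No refinement occurred in these stages, so Lemma 2 applies to $S^\circ$ at stage $u$. With monotonicity,
$$r_\mu(S^\circ)\ge r_{\bar\mu}(S^\circ)-W_u\ge\alpha\,\mathrm{opt}_{\bar\mu}-W_u\ge\alpha\,\mathrm{opt}_\mu-W_u.$$
If $u=j$, we are done. Otherwise $S^\circ$ was removed at stage $u$. By (N2), some candidate then has expected reward above $r_\mu(S^\circ)+W_u\ge\alpha\,\mathrm{opt}_\mu$. ∎

Next we show that every restart pays its price in new observations.

**Lemma 4 (Bound on restarts).** *In a nice run, let $j_e\le J$ be the last stage of a completed epoch $e$. Then $\sum_e g_{j_e}\le6m\log_2(n+1)$.*

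*Proof.* The potential $\Phi=\sum_i\log_2(1+T_i/N_0)$ is nondecreasing and lies in $[0,m\log_2(n+1)]$. Consider an epoch that ends at stage $j$, and let $d_i$ be the number of times arm $i$ is triggered in its Refine step. At the start of the epoch, $N_0+T_i\le3N_{\ell_i}$. Since $\log_2(1+x)\ge\min\{1,x\}$, the epoch raises $\Phi$ by at least
$$\sum_i\min\Big\{1,\frac{d_i}{3N_{\ell_i}}\Big\}.\tag{4}$$
The refined candidate has $z_j(S)\ge1$. By (N3), the total score of the Refine step exceeds $N_j/2$.

If $j\le J'$, this implies $\sum_i d_i/N_{\ell_i}>1/2$, so (4) is at least $1/6=g_j/6$. If $j>J'$, it says that $\sum_{i:\ell_i=j}d_i>g_jN_j/2$. Each $d_i$ is at most $N_j$, so (4) is again at least $g_j/6$. ∎

*Proof of Theorem 1.* The complement of the event in Lemma 1 contributes at most $1$, so we work on that event. Let $v$ be $\alpha\,\mathrm{opt}_\mu$ or $r_\mu(S^{\rm inc})$, according to the claim being proved. Call $(v-r_\mu(S_t))_+$ the cost of round $t$. Put $F=f(y_J)$. Since $\tau/2<N_J\le\tau\le n$, we have $J=O(L)$ and $F\le2\sqrt L\,f(1/\sqrt{p\tau})$.

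*Stages up to $J$.* Stage $0$ costs at most $2N_0$. Stage $u+1$, including any refinement, lasts at most $4N_u$ rounds and plays only survivors of stage $u$. By Lemma 3 it costs at most $4N_u\eta_u$. For $u\le J$, concavity gives $f(y_u)\le F\sqrt{\tau/N_u}$, and therefore
$$N_u\eta_u=\tilde O\Big(\sqrt{N_u}\,\big(\sqrt M+F\sqrt\tau\big)+N_0\,qf(1)/p\Big).$$
For $j\le J$ we have $\sqrt{N_j}\le g_j\sqrt{N_{J'}}\le g_j\sqrt{2\tau}/q$. So stages $0,\dots,j$ of one epoch together cost
$$\tilde O\Big(\frac{g_j}q\big(\sqrt{M\tau}+F\tau\big)+\frac D{\hat\beta}\Big).$$
Sum this over the completed epochs using Lemma 4, and add the unfinished epoch using $g_J\le q\le m$. Since $g_j\ge1$, there are $\tilde O(m)$ epochs, which also bounds the number of oracle calls. The total cost is
$$\tilde O\big(\bar m\sqrt{M\tau}+\bar m\tau F+mD/\hat\beta\big),\qquad\text{where }\bar m\tau F\le nF.\tag{5}$$

*Stages after $J$.* Scores vanish at these stages, so they occur only in the last epoch. Let $t_j\le N_j$ be the number of rounds in stage $j>J$. That stage costs at most
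$$t_j(4\rho_{j-1}+2W_J)\le4\sqrt{LMt_j}+2t_jW_J.$$
There are $O(L)$ such stages and $\sum_jt_j\le n$. Using $2^{-J}\le2N_0/\tau$, their total cost is
$$\tilde O\big(\sqrt{Mn}+nW_J\big)=\tilde O\Big(\sqrt{Mn}+nF+\frac{nD}{\tau\hat\beta}\Big).\tag{6}$$
Adding (5) and (6), with $M=\tilde O(1/\hat\beta)$, gives (1). ∎

#### 3.1.2 Proof of Theorem 2

*Part (a).* We have $n\sqrt\beta/m\le\tau\le n/\bar m$ and $q^2N_0=O(m^3L^2/\beta)$. The condition $n\ge H(\beta)$ gives $m^4\beta^{-3/2}\le(n/c_0)^{2/3}$ and $L^2=O(n^{1/3})$. Hence $\tau\ge q^2N_0$ when $c_0$ is large, and Theorem 1 applies. The first, second and fourth terms of (1) satisfy
$$\frac{n\Gamma}{\sqrt\tau}=\max\Big\{\Gamma\sqrt{\bar mn},\frac{\sqrt{\Gamma\bar mn}}{\beta^{1/4}}\Big\},\qquad \bar m\sqrt{\frac\tau\beta}\le\frac{\sqrt{\Gamma\bar mn}}{\beta^{1/4}},\qquad\Big(m+\frac n\tau\Big)\frac D\beta\le\frac{4\Gamma m^3}{p\beta^{3/2}}=O(\sqrt n).$$
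All four terms are therefore $O(\sqrt{nC(\beta)})$. The same bound holds against an incumbent, for any oracle.

*Part (b).* The function $C$ is continuous and decreasing, and it tends to infinity as $\beta\to0$. For $k\ge1$, define $\beta_k$ by $C(\beta_k)=2^kC(\beta_0)$, and let $n_k=\lfloor n/2^{k+1}\rfloor$. Let $\bar k$ be the largest $k\geq 1$ with $n_k\ge H(\beta_k)$, or $0$ if there is none. The same inequality holds for all smaller $k\geq1$. Let $n_0=n-\sum_{k=1}^{\bar k}n_k$, so that $n_0\ge n/2\ge H(\beta_0)$.

Run phases $k=\bar k,\dots,1,0$ in this order. Phase $k$ starts Algorithm 1 afresh, tuned as in part (a) for horizon $n_k$ and guess $\beta_k$. For $k<\bar k$, its incumbent is the super arm played in a uniformly random round of phase $k+1$. Since $n_kC(\beta_k)\le nC(\beta_0)$, the bound of part (a) for every phase is at most a common value $V=\tilde O(\sqrt{nC(\beta_0)})$.

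Let $k^*$ be the least $k\ge0$ with $\beta_k\le\beta$. If $k^*\ge1$, then
$$1/\beta_{k^*}\le C(\beta_{k^*})=2^{k^*}C(\beta_0)\le2C(\beta).$$
In that case $n_{k^*}\ge\lfloor n/(4C(\beta))\rfloor\ge H(\beta_{k^*})$, because $n\ge H^+(\beta)$. So $k^*\le\bar k$ in every case.

Let $e_k$ be the expected $\alpha$-regret of phase $k$ divided by $n_k$. This is also the expected gap $\Delta$ of the incumbent that the phase passes on. For $k\ge k^*$ the guess is valid, so $e_k\le V/n_k$. For $k<k^*$, we use
$$\Delta(S_t)\le\Delta(S^{\rm inc})+(r_\mu(S^{\rm inc})-r_\mu(S_t))_+$$
to obtain $e_k\le e_{k+1}+V/n_k$. Since $n_k\ge n/2^{k+2}$, it follows that $e_k\le2^{k^*+3}V/n$ for all $k<k^*$. The total regret is at most $(\bar k+1)V+2^{k^*+3}V$, which is the claimed bound. ∎

#### 3.1.3 Proof of Theorem 3

This subsection does not refer to Algorithm 1, and it reuses some letters.

**Fact 3** (see Lattimore and Szepesvári, 2020, Chapters 14 and 15). Let $Q$ and $P$ be the laws of the history of one algorithm, up to a bounded stopping time, in two environments. Then $\mathrm{KL}(Q\|P)$ is the sum over actions of the expected number of plays under $Q$ times the divergence of one play. Also $\mathrm{TV}(Q,P)\le\sqrt{\mathrm{KL}(Q\|P)/2}$. The divergence between Bernoulli laws with means $x,y\in[1/4,3/4]$ is at most $6(x-y)^2$.

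We first isolate the statistical problem behind the fourth root.

**Definition 6 (Grid problem).** The actions are $S_0$ and the pairs $(u,k)\in[G]\times[M]$, where $M\ge2$. All rewards are Bernoulli. With probability $p$, and independently of the reward, a play in row $u$ also reveals a Bernoulli *signal*. For $\sigma\in[M]^G$, call $(u,\sigma_u)$ the *key* of row $u$.

- In the *null environment* $\sigma$, all signals have mean $1/2$. The keys and $S_0$ have mean reward $1/2$, and all other actions have mean reward $1/2-\delta$.
- The *alternative environment* $(\sigma,u)$ differs in two ways. The signal of row $u$ has mean $1/2+w$, and the key of row $u$ has mean reward $1/2+\varepsilon$.

**Lemma 5 (Every row is sampled before its key is found).** *Let $s\le n/2$ be a positive integer. Suppose $0\le w\le1/4$, $0<\varepsilon\le\delta\le1/4$, $psw^2\le2^{-10}$ and $s\delta^2\le2^{-10}M$. Then every algorithm has regret at least $Gs\delta/16$ in some null environment, or at least $n\varepsilon/8$ in some alternative environment.*

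*Proof.* Suppose the regret is below $n\varepsilon/8$ in every alternative. Fix a row $u$ and the keys of all other rows. Stop the history after the $s$-th play in row $u$, or after round $n$ if that comes first. Let $E$ be the event that row $u$ has then been played $s$ times. Let $V_k$ count the plays of $(u,k)$ up to this time, so that $\sum_kV_k\le s$.

Let $P_k$ and $P'_k$ be the laws of the stopped history in the environments $\sigma$ and $(\sigma,u)$ with $\sigma_u=k$. Let $Q$ be its law in the null environment modified so that all of row $u$ has mean reward $1/2-\delta$. By Fact 3, both $\mathrm{KL}(Q\|P_k)$ and $\mathrm{KL}(Q\|P'_k)$ are at most
$$24\delta^2\,\mathbb E_QV_k+6psw^2.$$
The average of this over $k$ is at most $30\cdot2^{-10}<1/32$. By Fact 3 and Jensen's inequality, the averages of $\mathrm{TV}(Q,P_k)$ and of $\mathrm{TV}(Q,P'_k)$ are at most $1/8$.

In the alternative, every play outside row $u$ costs at least $\varepsilon$. If $E$ fails, there are at least $n/2$ such plays. Hence $P'_k(E)>3/4$ for all $k$, and so $Q(E)>1/2$.

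Let $E_k=E\cap\{V_k\le s/2\}$. At most one $k$ has $V_k>s/2$, so the average of $Q(E_k)$ is at least $(1-1/M)Q(E)\ge1/4$. The average of $P_k(E_k)$ is therefore at least $1/8$. On $E_k$, the plays in row $u$ cost at least $s\delta/2$ in the null environment. For uniformly random $\sigma$, each row thus contributes expected regret at least $s\delta/16$. ∎

We now realize these environments as CMAB instances that all have the same oracle. Calls to the oracle then carry no information, and can be treated as internal randomness of the learner.

**Lemma 6 (Terms that depend on $\beta$).** *Let $\beta\le1/4$, $n\ge H(\beta)$ and $M=\lfloor1/(2\beta)\rfloor$. Then*
$$U(1/2)\,U(\beta)\ge cn\max\big\{\bar m\sqrt M\min\{\sqrt M,\Gamma\},\ M\big\}.$$

*Proof.* Give each row its own block of $q$ base arms with identical outcomes. Super arm $(u,k)$ triggers block $u$ with probability $p$, and the common outcome is the signal. Super arm $S_0$ triggers nothing. Write $U=U(1/2)$, and note that $U(\beta)\ge U$.

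*A preliminary bound.* Take a grid with one row and two columns, with $w=0$, $s=\lfloor n/2\rfloor$ and $\varepsilon=\delta=\sqrt{2/s}/32$. Let all reward functions be constant in $\theta$, and let the oracle return a uniformly random column. This is a $(1,1/2)$-oracle in every environment, so Lemma 5 gives $U\ge c\sqrt n$.

*The instances.* Take $G=\lfloor m/q\rfloor\ge\bar m/2$ rows and $M$ columns. Let $\nu_u(\theta)$ be the average of $\theta$ over block $u$. On input $\theta$, the oracle returns $S_0$ with probability $1/2$. Otherwise it returns a uniformly random column of the first row that maximizes $\nu_u(\theta)$.

In a null instance, all reward functions are constant in $\theta$. Then $S_0$ is always optimal, and we have a $(1,1/2)$-oracle.

In an alternative instance, the key of *every* row $u$ has the reward function
$$r_\theta(u,\sigma_u)=\tfrac12+\min\{\varepsilon,\ \gamma(\nu_u(\theta)-\tfrac12)_+\},$$
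and the other reward functions are constant. When $\varepsilon\le\gamma w$, this gives the rewards of Definition 6. These functions are monotone. They satisfy BS when $q=1$. They satisfy TPM when $q=K$ and $p=1$, since $\gamma\nu_u(\theta)$ is then $B$ times the sum of $\theta$ over the block. For every $\theta$, the key of the row chosen by the oracle is optimal. The oracle therefore succeeds with probability at least $1/(2M)\ge\beta$.

*The parameters.* Put
$$s_0=\frac{(512U)^2}{G^2M},\qquad s=\lfloor s_0\rfloor+1,\qquad\delta=\frac{\sqrt{M/s}}{32},\qquad w=\frac1{32\sqrt{ps}},\qquad\varepsilon=\min\{\delta,\gamma w\}.$$
The preliminary bound and $n\ge H(\beta)$ give $s_0\ge\max\{M,1/p\}$. Hence $\delta,w\le1/4$ and $s\le2s_0$.

If $s>n/2$, then $U\cdot U(\beta)\ge U^2\ge cnG^2M$, which suffices. Otherwise Lemma 5 applies. Its first outcome is impossible, because $Gs\delta/16=G\sqrt{Ms}/512>U$. Therefore
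$$U(\beta)\ge\frac{n\varepsilon}8=\frac{n\min\{\sqrt M,\Gamma\}}{256\sqrt s}\ge\frac{cnG\sqrt M\min\{\sqrt M,\Gamma\}}U.$$

For the second term of the maximum, repeat the argument with $G=1$, $w=0$ and $\varepsilon=\delta$, taking all reward functions constant in $\theta$ in the alternatives too. With only one row, the oracle has the same guarantees. We obtain $U\cdot U(\beta)\ge cnM$. ∎

The term $\bar m\Gamma^2$ needs a separate construction. When $\Gamma$ is large, the observed reward could reveal more about $\mu$ than the outcomes do. We prevent this by hiding the rewarding super arm among many others.

**Lemma 7 (The term that does not depend on $\beta$).** *Suppose $\Gamma\ge\sqrt2$, $K\ge4\log_2\Gamma$ and $n\ge H(1)$. Let $d=\lfloor2\log_2\Gamma\rfloor$. Then $U(1)^2\ge cn\bar m\Gamma^2/d^3$.*

*Proof.* Let $b=1$ under BS, and $b=\lfloor K/(2d)\rfloor$ under TPM. Then $2db\le K$ and $1/(4d)\le b/q\le1$. Form $G=\lfloor m/(2db)\rfloor\ge m/(4db)$ disjoint groups of base arms. Group $u$ consists of blocks $(u,a,0)$ and $(u,a,1)$ for $a\in[d]$. Each block has $b$ arms with identical Bernoulli outcomes, and different blocks are independent. Let $\nu_{u,a,x}(\theta)$ be the average of $\theta$ over block $(u,a,x)$.

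Put $\gamma'=\gamma b/q$, $w=\sqrt{G/(144npd)}$ and $\varepsilon=\gamma'w$. Both $w$ and $\varepsilon$ are at most $1/4$. For each $\xi\in\{0,1\}^d$, super arm $(u,\xi)$ triggers all of group $u$ with probability $p$. It has an independent Bernoulli reward with mean
$$r_\theta(u,\xi)=\tfrac12+\min\Big\{\varepsilon,\ \gamma'\min_{a\in[d]}\big(\nu_{u,a,\xi_a}(\theta)-\tfrac12\big)_+\Big\}.$$
This function is monotone. It satisfies the smoothness condition, since $\gamma'=\gamma$ under BS and $\gamma'=Bb$ under TPM. Fix one exact oracle for it.

In environment $Q$, all means are $1/2$. In environment $P_{u,\xi}$, the $d$ blocks $(u,a,\xi_a)$ have mean $1/2+w$ instead. There, every super arm other than $(u,\xi)$ has gap $\varepsilon$. We have $\varepsilon^2\le p\Gamma^2w^2\le2^{d+1}pw^2$. By Fact 3, the average of $\mathrm{KL}(Q\|P_{u,\xi})$ over $(u,\xi)$ is at most
$$\frac{6n}G\Big(pdw^2+\frac{\varepsilon^2}{2^d}\Big)\le\frac{18npdw^2}G=\frac18.$$
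So the expected fraction of rounds spent on the optimal super arm is, on average over $(u,\xi)$, at most $1/(G2^d)+1/4\le3/4$. Thus $U(1)\ge n\varepsilon/4$. Finally,
$$(n\varepsilon)^2=\frac{n\Gamma^2(b/q)^2G}{144d}\ge\frac{n\bar m\Gamma^2}{2304\,d^3}.\qquad∎$$

*Proof of Theorem 3.* We have $U(\beta)\ge U(1/2)\ge U(1)$ and $M\ge\max\{2,1/(4\beta)\}$. Hence $C(\beta)=O(\max\{\bar m\Gamma^2,\ \bar m\Gamma\sqrt M,\ M\})$.

If $\Gamma\le\sqrt M$, the first of these three quantities is at most the second, and Lemma 6 alone gives $U(1/2)U(\beta)\ge cnC(\beta)$. This case includes $\beta\le1/(4\Gamma^2)$. If $\Gamma>\sqrt M$, the second is at most the first. Lemma 7 then accounts for the first, and Lemma 6 for the third. ∎

### 3.2 Discussions

**Comparing to CUCB.** The leading terms in the distribution-independent bounds of Chen et al. (2016), for linear $f$, and of Wang and Chen (2017) are both $\tilde O(\Gamma\sqrt{\bar mn})$. They hold against $\alpha\beta\cdot\mathrm{opt}$. Against $\alpha\cdot\mathrm{opt}$, the regret of CUCB can be linear for any $\beta<1$. Theorems 2 and 3 give three regimes for the stronger benchmark.

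| Success probability | Minimax regret, up to logarithms |
|---|---|
| $\beta\ge\Gamma^{-2}$ | $\Gamma\sqrt{\bar mn}$ |
| $(\bar m\Gamma)^{-2}\le\beta\le\Gamma^{-2}$ | $\sqrt{\Gamma\bar mn}\,\beta^{-1/4}$ |
| $\beta\le(\bar m\Gamma)^{-2}$ | $\sqrt{n/\beta}$ |

In the first regime, amplification costs only logarithmic factors. By Theorem 2(b) with $\beta_0=1$, it does not require knowing $\beta$ either.

**Rewards must be observed.** Take $M$ super arms that trigger the same base arm. A uniformly random one has reward $1$, and the others have reward $0$. An oracle that answers uniformly at random is a $(1,1/M)$-oracle. A learner that sees only base arm outcomes learns nothing about the good super arm, and earns $n/M$ on average. For such a learner, the factor $\beta$ in the benchmark is unavoidable.

**Nonlinear smoothness functions.** For $f(x)=\gamma x^\omega$ with $\omega<1$, Theorem 1 with $\hat\beta=\beta$ and $\tau=n/m\ge N_0$ gives
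$$Reg_\alpha(n)=\tilde O\Big(\gamma(m/p^*)^{\omega/2}n^{1-\omega/2}+\sqrt{mn/\beta}+mD/\beta\Big).$$
Up to logarithms, the leading term is that of Theorem 2 of Chen et al. (2016), and it does not involve $\beta$.

## 4 Applications

We revisit the three applications of Chen et al. (2016). If the reward function is fully known, the oracle can be amplified offline by simulation. Our results matter when the reward involves values that only the oracle knows. In each case we normalize rewards to $[0,1]$, apply Theorem 2(a) under TPM for $n\ge H(\beta)$, and report regret in the original units.

### 4.1 Probabilistic maximum coverage bandit

The base arms are the independent edges $E$ between pages and a set $V$ of users, none of whom is isolated. Covering a user earns a value in $[0,1]$ that the learner does not know. Changing one edge probability by $x$ changes the normalized reward by at most $x/|V|$. With $B=1/|V|$ and $K=m=|E|$,
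$$Reg_\alpha(n)=\tilde O\big((|E|+|V|/\sqrt\beta)\sqrt n\big).$$

### 4.2 Combinatorial bandits with linear rewards

A super arm has at most $K$ base arms, and its reward is $\sum_{i\in S}Y_{i,S}X_i$. The coefficients $Y_{i,S}\in[0,a_{\max}]$ are independent of the outcomes and have unknown means. For example, $X_i$ may be a click and $Y_{i,S}$ the revenue that follows it. After normalization, $B=1/K$ and $\Gamma=1$, so
$$Reg_\alpha(n)=\tilde O\Big(a_{\max}\sqrt{Kmn}\,\beta^{-1/4}+a_{\max}K\sqrt{n/\beta}\Big).$$

The fourth root is necessary even in this class. Let $\beta\le1/4$, and use the blocks and the oracle of Lemma 6, with $S_0$ earning nothing. Let the normalized reward of $(u,k)$ be the outcome of block $u$ times an independent Bernoulli variable. This variable has mean $1/2$ for the key and $1/2-\delta$ otherwise. The alternative $(\sigma,u)$ only raises the mean of block $u$ by $w$.

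The oracle succeeds with probability at least $\beta$ in every instance, and the divergence bounds in the proof of Lemma 5 still hold. Non-keys now cost $\delta/2$ in a null environment, and plays outside row $u$ cost at least $w/2$ in the alternative. The same proof therefore gives normalized regret at least $\min\{Gs\delta/32,\ nw/16\}$. Take $s=\lfloor n/(2G\sqrt M)\rfloor$, $\delta=\sqrt{M/s}/32$ and $w=1/(32\sqrt s)$. In the original units, the regret is $\Omega(a_{\max}\sqrt{Kmn}\,\beta^{-1/4})$.

### 4.3 Application to social influence maximization

Consider the independent cascade model on a graph $(V,E)$, where each activated node earns an unknown value in $[0,1]$. Wang and Chen (2017) proved TPM for unit values. For general values, couple the edges independently under $\mu$ and $\theta$, so that edge $i$ differs with probability $|\theta_i-\mu_i|$. The two cascades coincide unless some edge triggered under $\mu$ differs. Whether an edge is triggered does not depend on its own outcome, so a union bound gives TPM with $B=1$ after normalization. With $K=m=|E|$,
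$$Reg_\alpha(n)=\tilde O\big(|V|(|E|+\beta^{-1/2})\sqrt n\big).$$
An oracle that succeeds with probability only $1/|E|^2$ thus gives the rate $\tilde O(|V||E|\sqrt n)$ of Wang and Chen (2017), with no factor $\beta$ in the benchmark.

## 5 Conclusion

The success probability of the oracle can be removed from the CMAB benchmark once the learner observes its rewards. For Lipschitz rewards and long horizons, the minimax regret is then $\tilde\Theta(\sqrt{nC(\beta)})$. The number of base arms interacts with the unreliability of the oracle only through the factor $\beta^{-1/4}$.

Several questions remain. We have not determined the rate for short horizons, or the optimal distribution-dependent bound. Theorem 3 concerns whole smoothness classes with noisy rewards, so the bounds of Sections 4.1 and 4.3 may be improvable by using the independence of the arms. Finally, our algorithm uses the smoothness function, whereas CUCB does not. It would be interesting to know the price of adapting to an unknown $f$ when the oracle can fail.
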